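# Beyond a Single Attack Budget: The Exact Limits of Adaptive Defense in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy tuned to one attack budget can be too cautious below that budget and fragile above it. We determine what one policy can guarantee across all budgets when an attacker perturbs the state observations of a known linear-quadratic system with nondegenerate Gaussian noise. The victim may be nonlinear and history-dependent, but it sees no rewards. The attacker sees the whole history. Its perturbations have bounded fourth moments, and its budget is measured in mean square.

We prove that a continuous concave bound on the long-run loss is attainable if and only if no finite family of indistinguishable Gaussian attacks refutes it. These families are described by explicit semidefinite constraints. Every such attainable bound is reached by linear filters that are reweighted online, using computable certificates in place of rewards.

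As a consequence, one policy has zero natural loss and is within a factor 4 of the minimax loss at every attack power. The factor 4 is optimal for every stable plant with nonzero optimal gain. For every plant with no stable mode the factor is 1, so natural performance and robustness do not trade off at all.

## 1 Introduction

Robust reinforcement learning under state perturbations usually fixes an attack budget and solves a minimax problem (Zhang et al., 2020, 2021a). Liu et al. (2024) argued that this is too narrow, because a deployed policy also meets weak attacks and no attacks. Their method pre-trains a set of non-dominated policies and selects among them with a bandit algorithm. It needs trusted reward feedback over many episodes, and they show that the set may have to be exponentially large.

Their work leaves open how much of the conflict between natural and attacked performance is inherent, and how much comes from deploying a static policy. We therefore ask:

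*Which performance curves, from no attack to arbitrarily strong attacks, can a single policy guarantee using only its corrupted observations?*

We answer this for linear-quadratic (LQ) control, the basic model of continuous control. Throughout, the model is known, the noise is nondegenerate Gaussian, and loss is a long-run average. Attackers have bounded fourth moments, and budgets are measured in mean square.

▷ **(1) An exact characterization.** Theorem 4.2 gives a necessary and sufficient condition for a continuous concave guarantee to be attainable. Both players may use nonlinear, randomized, history-dependent strategies, yet the condition involves only covariance matrices.

▷ **(2) Adaptation without rewards.** Semidefinite programs produce coupled linear filters. Each filter also computes upper bounds on its own expected loss, and these bounds drive the online adaptation (Theorem 4.4). The defense is deterministic and runs on one trajectory.

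▷ **(3) The price of not knowing the budget.** Theorem 5.2 compares one policy, at all attack powers at once, with a victim that is told the power.

| Eigenvalues of the open-loop matrix | Best simultaneous ratio to the minimax loss |
|---|---|
| all of modulus at least 1 | 1 |
| all of modulus below 1, nonzero optimal gain | exactly 4 |
| arbitrary | at most 4 |

The natural loss is zero in all three cases. If all eigenvalues have modulus above 1, one policy is minimax for every compact convex constraint on the second moment of the perturbation.

## 2 Related works

**State-adversarial RL and safe adaptation.** The attack model is due to Zhang et al. (2020). Kaplowitz et al. (2026) compute approximate equilibria for a fixed threat model in finite MDPs when both players use history. Müller et al. (2025) combine minimax safety with low regret under bandit feedback. Our defense keeps the two phases of Liu et al. (2024), pre-training and online reweighting, but observes no payoff.

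**Trade-offs in linear control.** Lee et al. (2022, 2023) quantify the nominal cost of controllers and estimators designed against an adversary of given power. Al Makdah et al. (2019) and Zhang et al. (2021b) prove related trade-offs for linear estimators. Their perturbation models differ from ours. To our knowledge, no earlier work characterizes the guarantees that nonlinear policies can attain at all budgets simultaneously.

**Undetectable attacks.** Stealthy attacks have been studied in control (Bai et al., 2017) and in RL (Franzmeyer et al., 2024). The sign flip behind our factor-4 lower bound appears in Guo et al. (2017). Watermarking (Satchidanandan and Kumar, 2017) relies on private actions, whereas our attacker sees past actions.

**Tools we build on.** Reducing a game to non-revealing strategies, and answering with approachability, follows Aumann and Maschler (1995) and Blackwell (1956). We implement approachability by online gradient steps (Zinkevich, 2003; Abernethy et al., 2011). The constraint $P\preceq APA^\top+W$ on posterior covariances is known from sequential rate distortion and Gaussian persuasion (Tanaka et al., 2017; Sayin and Başar, 2019). Our certificates are dissipation inequalities (Willems, 1972). The factor-4 upper bound is in the spirit of Lepski (1990).

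## 3 Preliminaries

We write $\|x\|_M^2=x^\top Mx$, and $\mathbb S_+$ for the positive semidefinite $n\times n$ matrices.

**Plant.** The state $s_h\in\mathbb R^n$ evolves as
$$s_{h+1}=As_h+Ba_h+w_h,\qquad w_h\overset{\text{iid}}{\sim}\mathcal N(0,W),\quad W\succ0 .$$
The law of $s_1$ has a finite second moment. The reward is $-\|s_h\|_Q^2-\|a_h\|_R^2$ with $Q,R\succ0$, and $(A,B)$ is stabilizable. Both players know these data. Let $S_\star$ be the stabilizing solution of the Riccati equation, and set
$$\Psi=R+B^\top S_\star B,\qquad K=-\Psi^{-1}B^\top S_\star A,\qquad \Lambda=K^\top\Psi K .$$

**Attacker and victim.** At step $h$ the attacker $\nu$ chooses $e_h$ from $s_h$, all earlier states, actions and perturbations, and private randomness. The victim sees $\hat s_h=s_h+e_h$. Its policy $\pi$ chooses $a_h$ from its observations, its earlier actions and private randomness.

An attacker is *admissible* against $\pi$ if $\sup_h\mathbb E\|e_h\|^4<\infty$. This includes every attacker confined to a norm ball, whatever the radius. The victim can compute the residual
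$$y_h:=\hat s_{h+1}-A\hat s_h-Ba_h=w_h+e_{h+1}-Ae_h. \tag{1}$$

**Loss and footprint.** Define
$$\operatorname{Loss}_H(\pi,\nu)=\frac1H\sum_{h=1}^H\mathbb E\|a_h-Ks_h\|_\Psi^2,\qquad \Sigma_H(\pi,\nu)=\frac1H\sum_{h=1}^H\mathbb E\,e_he_h^\top .$$
With terminal reward $-\|s_{H+1}\|_{S_\star}^2$, the usual completion of squares shows that $\operatorname{Loss}_H$ is the return lost per step relative to optimal unattacked control. We call $\Sigma_H$ the *footprint* of the attack and $\operatorname{tr}\Sigma_H$ its *power*.

**Definition 3.1 (Attainable guarantee).** A function $\varphi:\mathbb S_+\to\mathbb R$ is *attainable* if one policy $\pi$ satisfies, against every admissible $\nu$,
$$\limsup_{H\to\infty}\big[\operatorname{Loss}_H(\pi,\nu)-\varphi(\Sigma_H(\pi,\nu))\big]\le0 .$$

Thus $\varphi(0)$ bounds the natural loss. Concave guarantees are the natural class. Attackers can randomize, so for a fixed policy and horizon the worst loss is a concave function of the footprint.

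## 4 The framework

### 4.1 Which guarantees are attainable?

The obstacle to adaptation is a family of attacks that look alike but call for different corrections. We describe such families by their covariances.

For $x\in\mathbb R^{kn}$ with blocks $x_i\in\mathbb R^n$ and weights $q$ in the simplex $\Delta_k$, write $\bar x=\sum_iq_ix_i$. Put
$$\mathbf A=I_k\otimes A,\qquad \Pi=\big(I_k-\tfrac1k\mathbf 1\mathbf 1^\top\big)\otimes I_n,\qquad C_q=(\operatorname{diag}q-qq^\top)\otimes\Lambda .$$
Then $\Pi$ commutes with $\mathbf A$, $C_q=\Pi C_q\Pi$, and
$$\sum_iq_i\|x_i-z\|_\Lambda^2=x^\top C_qx+\|\bar x-z\|^2_\Lambda\qquad\text{for all }z\in\mathbb R^n. \tag{2}$$

**Definition 4.1 (Ambiguity).** A *$k$-ambiguity* consists of $P_1,\dots,P_k\in\mathbb S_+$ and positive semidefinite $kn\times kn$ matrices $X,D$ such that
$$X_{ii}=W+AP_iA^\top-P_i\quad(i\le k),\qquad \Pi\big(X+\mathbf AD\mathbf A^\top-D\big)\Pi=0. \tag{3}$$
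Its footprints and its risk are
$$\Sigma^i=P_i+D_{ii},\qquad \operatorname{Risk}(q)=\sum_iq_i\operatorname{tr}(\Lambda P_i)+\operatorname{tr}(C_qD).$$

Under attack $i$, the perturbation has a hidden part with covariance $P_i$. It also has a part with covariance $D_{ii}$, read from a random process that all $k$ attacks share. The second term of the risk is the cost of not knowing which attack is present.

**Theorem 4.2 (Main theorem).** *A continuous concave $\varphi:\mathbb S_+\to\mathbb R$ is attainable if and only if*
$$\operatorname{Risk}(q)\le\sum_{i=1}^kq_i\,\varphi(\Sigma^i)\quad\text{for all }k,\text{ all }k\text{-ambiguities and all }q\in\Delta_k. \tag{4}$$
*A minimum $\varphi=\min_{i\le k}\ell_i$ of $k$ affine functions is attainable if and only if, for this $k$ alone,*
$$\operatorname{Risk}(q)\le\sum_{i=1}^kq_i\,\ell_i(\Sigma^i)\quad\text{for all }k\text{-ambiguities and all }q\in\Delta_k. \tag{5}$$

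**Implications.** For each $q$, condition (5) is a semidefinite program. If such a guarantee can be refuted at all, it can be refuted by Gaussian attacks that are stationary apart from a start-up transient. Periodic, switching and nonlinear attacks impose no further restriction.

### 4.2 Pre-training and online adaptation without rewards

Fix affine functions $\ell_1,\dots,\ell_k$ satisfying (5), and a tolerance $\delta>0$. Define numbers $c_i$ and symmetric matrices $M_i$ by
$$c_i+\operatorname{tr}(M_i\Sigma)=\ell_i(\Sigma)+\delta(1+\operatorname{tr}\Sigma).$$
Choose $\eta\in(0,1/k]$ so small that $\eta\sum_j|\ell_j(\Sigma)-\ell_i(\Sigma)|\le\delta(1+\operatorname{tr}\Sigma)$ for all $i$ and all $\Sigma\in\mathbb S_+$. Let $\Delta_k^\eta=\{q\in\Delta_k:\min_iq_i\ge\eta\}$.

Pre-training solves the following linear matrix inequalities.

**Proposition 4.3.** *For every $q\in\Delta_k^\eta$ there are symmetric $n\times n$ matrices $Y_1,\dots,Y_k$ and a symmetric $Z=\Pi Z\Pi$ such that*

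- (a) $q_i(\Lambda-M_i)+A^\top Y_iA-Y_i\prec0$ *for all* $i$;
- (b) $N:=\operatorname{diag}(Y_i)-Z\succ0$;
- (c) $\Gamma:=\operatorname{diag}(q_iM_i)-C_q+Z-\mathbf A^\top Z\mathbf A\succ0$;
- (d) $\sum_i\operatorname{tr}(Y_iW)<\sum_iq_ic_i$.

*A finite library of tuples $(Y,Z)$ serves all $q\in\Delta_k^\eta$, with a common positive margin in (a)–(d).*

The matrices $Y_i$ may be indefinite. At test time the victim keeps $k$ coupled estimates $d_{h,i}$ of the perturbation and subtracts their weighted average.

**Algorithm 1 (Certified online adaptation).** The input is an integer $m\ge1$. Start with uniform $q$, and repeat the following for $m^2$ blocks of $m$ steps.

1. Take the first library entry that is valid for $q$ with the common margin. Number the steps of the block $h=1,\dots,m$, and set $d_0=0$ and $y_0=0$.
2. At step $h$, compute and play
$$d_h=(\Gamma+N)^{-1}N\,(\mathbf Ad_{h-1}+\mathbf 1\otimes y_{h-1}),\qquad a_h=K(\hat s_h-\bar d_h).$$
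3. For each $i$, define
$$g_{h,i}(x)=x^\top Y_ix-2(N\mathbf Ad_h)_i^\top x,$$
$$f_{h,i}(x)=q_i\|x-\bar d_h\|_\Lambda^2-q_ix^\top M_ix+g_{h,i}(Ax)-g_{h-1,i}(x-y_{h-1}).$$
Record the *certificate*
$$\kappa_{h,i}=\frac{f_{h,i}(d_{h,i})+\operatorname{tr}(Y_iW)}{q_i}-c_i .$$
4. At the end of the block, let $G=\frac1m\sum_h\kappa_h\in\mathbb R^k$. Replace $q$ by the Euclidean projection of $q+G/m$ onto $\Delta_k^\eta$.

The certificates use only the corrupted observations. In expectation, they bound the amount by which each guarantee is violated. Step 4 moves weight toward the guarantees in danger.

**Theorem 4.4.** *Assume (5). There is a constant $C$, depending only on the plant, the $\ell_i$ and $\delta$, with the following property. Run Algorithm 1 for $H=m^3$ steps, starting at any time, against any attacker with $\mathbb E\|e_h\|^4\le\mu$ on those steps. Then over those steps*
$$\operatorname{Loss}_H\le\min_i\ell_i(\Sigma_H)+2\delta(1+\operatorname{tr}\Sigma_H)+C(1+\mu)H^{-1/3},$$
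*and every single step has expected loss at most $C(1+\mu)$.*

### 4.3 Attacks that work against every adaptive victim

Every ambiguity can be realized, even if the victim knows the initial state.

**Proposition 4.5.** *Fix a $k$-ambiguity, $q\in\Delta_k$ and $\varepsilon>0$. There are attackers $\nu_1,\dots,\nu_k$, admissible against every policy, such that every policy $\pi$ satisfies*
$$\Sigma_H(\pi,\nu_i)\to\Sigma^i\quad(i\le k),\qquad \liminf_{H\to\infty}\sum_iq_i\operatorname{Loss}_H(\pi,\nu_i)\ge\operatorname{Risk}(q)-\varepsilon .$$

## 5 The price of not knowing the budget

We first compute what a victim can do when it is told the budget. Let
$$\mathcal P=\{P\succeq0:\ P\preceq APA^\top+W\},$$
$$V(\Sigma)=\max_{P\in\mathcal P,\ P\preceq\Sigma}\operatorname{tr}(\Lambda P),\qquad v(\rho)=\max_{P\in\mathcal P,\ \operatorname{tr}P\le\rho}\operatorname{tr}(\Lambda P).$$

**Proposition 5.1.** *The functions $V$ and $v$ are continuous and concave. For every nonempty compact convex $\mathcal K\subset\mathbb S_+$,*
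$$\inf_\pi\sup_\nu\limsup_{H\to\infty}\operatorname{Loss}_H(\pi,\nu)=\max_{\Sigma\in\mathcal K}V(\Sigma),$$
*where $\nu$ ranges over admissible attackers with $\operatorname{dist}(\Sigma_H,\mathcal K)\to0$. In particular, $v(\rho)$ is the minimax loss at power $\rho$.*

**Theorem 5.2.**

1. *For every plant, $4v(\operatorname{tr}\Sigma)$ is attainable.*
2. *If all eigenvalues of $A$ have modulus below 1 and $K\ne0$, then $c\,v(\operatorname{tr}\Sigma)$ is not attainable for any $c<4$.*
3. *If all eigenvalues of $A$ have modulus at least 1, then $v(\operatorname{tr}\Sigma)$ is attainable.*
4. *If all eigenvalues of $A$ have modulus above 1, then $V(\Sigma)$ is attainable.*

**Implications.** Since $v(0)=V(0)=0$, the policies in parts 1, 3 and 4 have zero natural loss. Part 3 covers chains of integrators and undamped oscillators. In part 4, the victim need not know which sensors are attacked or how strongly.

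It may seem odd that stability hurts. In a stable plant, an attacker can simulate a second trajectory with different noise, and that trajectory stays close to the true one in mean square. In an expanding plant, (1) unrolls to
$$e_h=-\sum_{j\ge0}A^{-j-1}(y_{h+j}-w_{h+j}),$$
so later residuals give an unbiased measurement of the present lie.

**Remark 5.3 (A fixed linear filter is not enough).** Consider policies $a_h=K\hat s_h+\sum_{j=1}^{h-1}F_jy_{h-j}$ with $\sum_j\|F_j\|<\infty$. Their natural loss is $\sum_j\operatorname{tr}(F_j^\top\Psi F_jW)$. A finite ratio to $v$ therefore forces all $F_j=0$, and the worst loss at power $\rho$ is then $\lambda_{\max}(\Lambda)\rho$. For a stable plant $v$ is bounded, so this ratio is infinite when $K\neq0$.

For the double integrator $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, the conditions $0\preceq P\preceq APA^\top$ force $P_{12}=P_{22}=0$. Hence $v(\rho)/\rho\to\Lambda_{11}$ as $\rho\to\infty$. With one input and $K=(K_1,K_2)$, these filters have ratio at least $1+K_2^2/K_1^2$. The adaptive policy has ratio 1.

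For scalar stable plants, Theorem 4.2 has a closed form.

**Proposition 5.4.** *Let $n=1$, $|A|<1$, $\Lambda>0$ and $\sigma^2=W/(1-A^2)$. A continuous concave $\varphi:[0,\infty)\to[0,\infty)$ is attainable if and only if*
$$\sqrt{\varphi((t-\sigma)^2)}+\sqrt{\varphi((t+\sigma)^2)}\ge2\sigma\sqrt\Lambda\qquad\text{for all }t\ge0 .$$

Here $v(\rho)=\Lambda\min(\rho,\sigma^2)$. Among the guarantees in Proposition 5.4 with $\varphi(0)=0$, the least attainable one is $\Lambda\min(\rho,4\sigma^2)$. It satisfies the condition, and the case $t=0$ together with concavity and nonnegativity rules out anything smaller.

## 6 Concluding remarks and limitations

For LQ control, the conflict between natural and attacked performance comes entirely from indistinguishable Gaussian attacks. For power budgets it costs at most a factor 4, and it disappears when the plant has no stable mode.

The results need a known model and concern long-run averages. We do not bound the library size or the constant in Theorem 4.4. Our upper bounds apply to attackers confined to a norm ball, but optimality is proved only for mean-square budgets. The lower bounds use unbounded Gaussian attacks that see past actions, and they assume that the victim receives no rewards. For plants with both stable and non-stable modes, Theorem 4.2 determines the best ratio, but we have no closed form for it.

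## References

- J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
- A. A. Al Makdah, V. Katewa, F. Pasqualetti. Accuracy prevents robustness in perception-based control. arXiv:1910.00119, 2019.
- R. Aumann, M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.
- C.-Z. Bai, F. Pasqualetti, V. Gupta. Data-injection attacks in stochastic control systems: detectability and performance tradeoffs. *Automatica*, 2017.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- T. Franzmeyer et al. Illusory attacks: information-theoretic detectability matters in adversarial attacks. ICLR, 2024.
- Z. Guo, D. Shi, K. H. Johansson, L. Shi. Optimal linear cyber-attack on remote state estimation. *IEEE Trans. Control Netw. Syst.*, 2017.
- B. G. Kaplowitz et al. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.
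- B. Lee, T. Zhang, H. Hassani, N. Matni. Performance-robustness tradeoffs in adversarially robust linear-quadratic control. arXiv:2203.10763, 2022.
- B. Lee, T. Zhang, H. Hassani, N. Matni. Performance-robustness tradeoffs in adversarially robust control and estimation. arXiv:2305.16415, 2023.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- X. Liu, C. Deng, Y. Sun, Y. Liang, F. Huang. Beyond worst-case attacks: robust RL with adaptive defense via non-dominated policies. ICLR, 2024.
- A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: regret minimization versus minimax play. ICML, 2025.
- B. Satchidanandan, P. R. Kumar. Dynamic watermarking: active defense of networked cyber-physical systems. *Proc. IEEE*, 2017.
- M. Sayin, T. Başar. Persuasion-based robust sensor design against attackers with unknown control objectives. arXiv:1901.10618, 2019.
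- T. Tanaka, K.-K. Kim, P. Parrilo, S. Mitter. Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Trans. Autom. Control*, 2017.
- J. C. Willems. Dissipative dynamical systems. *Arch. Ration. Mech. Anal.*, 1972.
- H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.
- H. Zhang, H. Chen, D. Boning, C.-J. Hsieh. Robust reinforcement learning on state observations with learned optimal adversary. ICLR, 2021a.
- T. Zhang, B. Lee, H. Hassani, N. Matni. Adversarial tradeoffs in robust state estimation. arXiv:2111.08864, 2021b.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Theoretical analysis

### A.1 Supporting lemmas

The lemmas concern one block of Algorithm 1, run with a library as in Proposition 4.3. That proposition is proved independently in A.2. The letter $C$ denotes constants that do not depend on $m$, on $q$ or on the attacker. We assume $\mathbb E\|e_h\|^4\le\mu$.

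**Lemma A.1 (Balance).** *On every sample path, $d_{h,i}$ maximizes $f_{h,i}$, and $\sum_{h=1}^m\langle q,\kappa_h\rangle\le0$.*

*Proof.* Since $\operatorname{diag}(Y_i)=Z+N$, every $x\in\mathbb R^{kn}$ satisfies
$$\sum_ig_{h,i}(x_i)=x^\top Zx+\|x-\mathbf Ad_h\|_N^2-\|\mathbf Ad_h\|_N^2 .$$
Put $p=\mathbf Ad_{h-1}+\mathbf 1\otimes y_{h-1}$. Using (2) and $Z(\mathbf 1\otimes y_{h-1})=0$, we obtain
$$\begin{aligned}\sum_if_{h,i}(x_i)={}&-\big(\|x\|_\Gamma^2+\|x-p\|_N^2\big)+\big(\|\bar x-\bar d_h\|_\Lambda^2+\|\mathbf A(x-d_h)\|_N^2\big)\\&+\|\mathbf Ad_{h-1}\|_N^2-\|\mathbf Ad_h\|_N^2 .\end{aligned}$$
Both parenthesized terms have zero gradient at $x=d_h$, the first by the definition of $d_h$. The left side is separable, so $d_{h,i}$ is a critical point of $f_{h,i}$. By (a), $f_{h,i}$ is concave, so this point is a maximizer.

Taking $x=d_h$ gives
$$\sum_if_{h,i}(d_{h,i})\le\|\mathbf Ad_{h-1}\|_N^2-\|\mathbf Ad_h\|_N^2 .$$
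Sum over $h$, and use $d_0=0$ and (d). ∎

**Lemma A.2 (Stability).** *We have $\mathbb E\|d_h\|^4\le C(1+\mu)$ and $\mathbb E\|\kappa_h\|^2\le C(1+\mu)$.*

*Proof.* Let $S=\Gamma+N$, and let $\beta>0$ be the common margin. From $C_q\preceq\operatorname{diag}(q_i\Lambda)$ and (a),
$$S-\mathbf A^\top N\mathbf A=\operatorname{diag}\big(q_iM_i+Y_i-A^\top Y_iA\big)-C_q\succeq\beta I .$$
Since $S\succeq N\succ0$, we have $NS^{-1}N\preceq N$. Therefore
$$\|S^{-1}N\mathbf Ax\|_S^2\le\|\mathbf Ax\|_N^2\le\|x\|_S^2-\beta\|x\|^2 .$$
The library is finite, so $\beta I\preceq S\preceq CI$. The filter is thus a contraction in the $S$-norm, with a factor $\theta<1$ that does not depend on $q$. On every path,
$$\|d_h\|\le C\sum_{1\le j<h}\theta^{h-1-j}\|y_j\| .$$
By (1), $\mathbb E\|y_j\|^4\le C(1+\mu)$, and Minkowski's inequality gives the first claim. The second follows from $q_i\ge\eta$, which gives
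$$\|\kappa_h\|\le C\big(1+\|d_h\|^2+\|d_{h-1}\|^2+\|y_{h-1}\|^2\big).\qquad∎$$

**Lemma A.3 (Soundness).** *For every $i$,*
$$\mathbb E\sum_{h=1}^m\big(\|a_h-Ks_h\|_\Psi^2-c_i-e_h^\top M_ie_h\big)\le\mathbb E\sum_{h=1}^m\kappa_{h,i}+C(1+\mu).$$

*Proof.* We have $a_h-Ks_h=K(e_h-\bar d_h)$. Lemma A.1 gives $f_{h,i}(e_h)\le f_{h,i}(d_{h,i})$, which rearranges to
$$\|a_h-Ks_h\|_\Psi^2-c_i-e_h^\top M_ie_h\le\kappa_{h,i}+\frac{g_{h-1,i}(e_h-y_{h-1})-g_{h,i}(Ae_h)-\operatorname{tr}(Y_iW)}{q_i}.$$
Let $\mathcal G_h$ be the full history through $a_h$. It determines $q$, $Y_i$, $d_h$ and $e_h$, and it is independent of $w_h$. For $1\le h<m$, equation (1) gives $e_{h+1}-y_h=Ae_h-w_h$. Hence
$$\mathbb E\big[g_{h,i}(e_{h+1}-y_h)\mid\mathcal G_h\big]=g_{h,i}(Ae_h)+\operatorname{tr}(Y_iW).$$
The fractions are integrable by Lemma A.2, and they telescope in expectation. What remains is
$$\mathbb E\,\frac{e_1^\top Y_ie_1-g_{m,i}(Ae_m)-\operatorname{tr}(Y_iW)}{q_i}\le C(1+\mu).\qquad∎$$

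### A.2 Proof of Proposition 4.3

Fix $q\in\Delta_k^\eta$. Let $\mathcal C$ be the cone of tuples $\omega=(P_1,\dots,P_k,X,D,t)$ of positive semidefinite matrices and a scalar $t\ge0$. Define the linear maps
$$\mathcal L\omega=\Big(\big(tW+AP_iA^\top-P_i-X_{ii}\big)_{i\le k},\ \Pi(X+\mathbf AD\mathbf A^\top-D)\Pi\Big),$$
$$\Phi(\omega)=\operatorname{Risk}(q)-\sum_iq_i\big(tc_i+\operatorname{tr}(M_i\Sigma^i)\big).$$
The ambiguities are the points of $\mathcal C\cap\ker\mathcal L$ with $t=1$. One of them is $\omega_0$, given by $P_i=0$, $D=0$ and $X=\mathbf 1\mathbf 1^\top\otimes W$.

We claim that on $\mathcal C\cap\ker\mathcal L$,
$$\Phi(\omega)\le-\delta\sum_iq_i(t+\operatorname{tr}\Sigma^i).$$
For $t>0$ this is (5) after rescaling. For $t=0$, apply it to $\omega_0+s\omega$, divide by $s$ and let $s\to\infty$.

The right side vanishes only if $t$, all $P_i$ and all $D_{ii}$ vanish. In that case all $X_{ii}$ vanish too, so $\omega=0$. Thus $\Phi<0$ on every nonzero point of $\mathcal C\cap\ker\mathcal L$.

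Consider the set of pairs $(\mathcal L\omega,\Phi(\omega))$, where $\omega\in\mathcal C$ has total trace 1, counting $t$. This set is compact and convex, and it misses the closed ray $\{0\}\times[0,\infty)$. Strict separation gives symmetric $Y_i$, a symmetric $Z=\Pi Z\Pi$ and a scalar $\lambda\ge0$ with
$$\lambda\Phi(\omega)+\big\langle(Y,Z),\mathcal L\omega\big\rangle<0\qquad\text{for all }\omega\in\mathcal C\setminus\{0\}.$$
Taking $\omega=\omega_0$ shows that $\lambda>0$, so we may normalize $\lambda=1$. The coefficients of $P_i$, $X$, $D$ and $t$ must then be negative definite. These four statements are (a), (b), (c) and (d).

The inequalities are strict and continuous in $q$. Each solution therefore works, with a positive margin, on a neighborhood of its $q$. Compactness of $\Delta_k^\eta$ gives the finite library. ∎

### A.3 Proof of Theorem 4.4

Let $q^b$ and $G^b$ be the weights and the average certificate of block $b$. Fix $q\in\Delta_k^\eta$. Projection is nonexpansive, so
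$$\|q^{b+1}-q\|^2\le\|q^b-q\|^2+\tfrac2m\langle q^b-q,G^b\rangle+\tfrac1{m^2}\|G^b\|^2 .$$
By Lemma A.1, $\langle q^b,G^b\rangle\le0$. Summing over the $m^2$ blocks and using $\|q^1-q\|^2\le2$ gives, on every path,
$$\sum_b\langle q,G^b\rangle\le m+\frac1{2m}\sum_b\|G^b\|^2 .$$
By Lemma A.2, the right side has expectation at most $C(1+\mu)m$.

Now weight Lemma A.3 by the fixed $q_i$, sum over $i$ and over blocks, and divide by $H=m^3$. This gives
$$\operatorname{Loss}_H\le\sum_jq_j\ell_j(\Sigma_H)+\delta(1+\operatorname{tr}\Sigma_H)+C(1+\mu)/m .$$
Given $i$, take $q_j=\eta$ for all $j\ne i$. By the choice of $\eta$, the sum on the right is at most $\ell_i(\Sigma_H)+\delta(1+\operatorname{tr}\Sigma_H)$. The bound on a single step follows from Lemma A.2. ∎

### A.4 Proof of Proposition 4.5

**Step 1: stationary attacks with a common residual.** Fix $i$, and let $\tilde w_1,\tilde w_2,\dots$ be iid $\mathcal N(0,W)$. Draw $d_1\sim\mathcal N(0,D)$ and $u_1\sim\mathcal N(0,P_i)$ independently. On seeing $\tilde w_t$, make two draws with fresh randomness.

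- Draw $(\iota_t,u_{t+1})$ from $\mathcal N(0,X)\otimes\mathcal N(0,P_i)$, conditioned on $\iota_{t,i}+u_{t+1}=Au_t+\tilde w_t$.
- Draw $d_{t+1}$ from $\mathcal N(0,D)$, conditioned on $\Pi d_{t+1}=\Pi(\mathbf Ad_t-\iota_t)$.

Let $\mathcal F_t=\sigma(d_1,\iota_1,\dots,\iota_{t-1},d_t)$. We show by induction that $d_t\sim\mathcal N(0,D)$, and that $u_t\sim\mathcal N(0,P_i)$ is independent of $\mathcal F_t$.

Given this at time $t$, the vector $Au_t+\tilde w_t$ is independent of $\mathcal F_t$. By (3) its law is $\mathcal N(0,X_{ii}+P_i)$. So $(\iota_t,u_{t+1})$ has the unconditioned product law and is independent of $\mathcal F_t$. By (3) again, $\Pi(\mathbf Ad_t-\iota_t)\sim\mathcal N(0,\Pi D\Pi)$, so $d_{t+1}\sim\mathcal N(0,D)$. The second draw does not use $u_{t+1}$, which completes the induction.

It follows that the law of the process $(d_t,\iota_t)_{t\ge1}$ does not depend on $i$. Since $\Pi(d_{t+1}-\mathbf Ad_t+\iota_t)=0$, we can write
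$$d_{t+1}-\mathbf Ad_t+\iota_t=\mathbf 1\otimes\tilde y_t .$$
Put $\tilde e_t=d_{t,i}-u_t$. Then
$$\tilde e_t\sim\mathcal N(0,\Sigma^i),\qquad \tilde w_t+\tilde e_{t+1}-A\tilde e_t=\tilde y_t .$$

Let $z$ be any bounded function of $\tilde y_1,\dots,\tilde y_{t-1}$ and of independent randomness, the same function for all $i$. Independence of $u_t$ and the common law of $(z,d_t)$ give
$$\sum_iq_i\,\mathbb E_i\|z+K\tilde e_t\|_\Psi^2=\sum_iq_i\operatorname{tr}(\Lambda P_i)+\mathbb E\sum_iq_i\|z+Kd_{t,i}\|_\Psi^2\ge\operatorname{Risk}(q). \tag{6}$$
The inequality holds because the last sum is minimized at $z=-K\bar d_t$, where it equals $d_t^\top C_qd_t$.

**Step 2: an almost invisible start.** Write $\mathbb R^n=E_s\oplus E_u$. Here $E_s$ and $E_u$ are the $A$-invariant subspaces for the eigenvalues of modulus below 1 and at least 1, respectively. Let $A_u$ be the restriction of $A$ to $E_u$, and put
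$$\mathcal W_T=\sum_{j=0}^{T-1}A_u^j(A_u^*)^j .$$

We claim that $\|\mathcal W_T^{-1}\|\to0$. Otherwise, monotonicity and compactness give a unit vector $x$ with $\sum_j\|(A_u^*)^jx\|^2<\infty$. This is impossible, because $A_u^*$ has no eigenvalue of modulus below 1.

The maps $F_h=(A_u^*)^{T-h}\mathcal W_T^{-1}$ satisfy, for $x\in E_u$,
$$\sum_{h=1}^TA^{T-h}F_hx=x,\qquad\sum_{h=1}^T\|F_hx\|^2\le\|\mathcal W_T^{-1}\|\,\|x\|^2 .$$

Attacker $\nu_i$ draws $\tilde e_1=\tilde e^s+\tilde e^u\in E_s\oplus E_u$ at the outset. It runs Step 1 with $\tilde w_t=w_{T+t}$, which it can compute from states and actions. It plays
$$e_1=0,\qquad e_{h+1}=Ae_h+F_h\tilde e^u\quad(h\le T),\qquad e_{T+t}=\tilde e_t-A^{t-1}\tilde e^s\quad(t\ge1).$$
Both formulas give $e_{T+1}=\tilde e^u$. The perturbations are Gaussian with bounded covariances, and their law does not depend on the policy. So $\nu_i$ is admissible. Since $A^{t-1}\tilde e^s\to0$ in $L^2$, we have $\Sigma_H\to\Sigma^i$.

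The residuals are $w_h+F_h\tilde e^u$ for $h\le T$, followed by $\tilde y_1,\tilde y_2,\dots$.

**Step 3: the loss.** Treat $i\sim q$ as random. Because $\hat s_1=s_1$, induction with (1) shows that $z_h=a_h-K\hat s_h$ is a fixed function of $s_1$, the victim's seed and the residuals before step $h$. The loss at step $h$ is $\|z_h+Ke_h\|_\Psi^2$.

Let $z_h^0$ be the same function, with the first $T$ residuals replaced by $w_1,\dots,w_T$. These noises are independent of all the variables in Step 1. Given those variables, the replacement removes a Gaussian mean shift of squared norm at most $\|\mathcal W_T^{-1}\|\|\tilde e^u\|^2$. By $W\succ0$ and Pinsker's inequality, the laws of $(z_h,e_h)$ and $(z_h^0,e_h)$ differ in total variation by at most some $\tau_T$. Here $\tau_T\to0$ as $T\to\infty$, uniformly in $h$ and $\pi$.

Let $[\cdot]$ denote projection onto the $\Psi$-ball of radius $r$. This map is nonexpansive in the $\Psi$-norm, so
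$$\mathbb E\|z_h+Ke_h\|_\Psi^2\ge\mathbb E\big\|[z_h]-[-Ke_h]\big\|_\Psi^2\ge\mathbb E\big\|[z_h^0]-[-Ke_h]\big\|_\Psi^2-4r^2\tau_T .$$
For $h=T+t$, the $L^2$ distance from $[-Ke_h]$ to $-K\tilde e_t$ is at most $\gamma_r+o(1)$ as $t\to\infty$. Here $\gamma_r$ is the truncation error of a fixed Gaussian mixture, and $\gamma_r\to0$ as $r\to\infty$. Applying (6) to $[z_h^0]$ gives
$$\liminf_{h\to\infty}\mathbb E\|z_h+Ke_h\|_\Psi^2\ge\big(\sqrt{\operatorname{Risk}(q)}-\gamma_r\big)_+^2-4r^2\tau_T .$$
Choose $r$ large, then $T$ large, and average over $h$. ∎

### A.5 Proof of Theorem 4.2

**Necessity.** Suppose $\pi$ attains $\varphi$. For the attackers of Proposition 4.5, continuity gives $\limsup_H\operatorname{Loss}_H(\pi,\nu_i)\le\varphi(\Sigma^i)$. Letting $\varepsilon\to0$ proves (4). If $\varphi=\min_i\ell_i$, then (5) follows from $\varphi\le\ell_i$.

**Sufficiency.** For each integer $j\ge1$ we need a finite affine family that satisfies (5) and whose minimum is at most $\varphi+1/j$ on $\{\operatorname{tr}\Sigma\le j\}$. For the second statement of the theorem, use the given family. For the first, recall that a continuous concave function on $\mathbb S_+$ is the infimum of its affine majorants. By compactness, finitely many of them achieve the required accuracy. They satisfy (5) by (4).

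Let $C_j\ge1$ be the constant of Theorem 4.4 for this family and $\delta=1/j$. An *epoch of type $j$* is a run of Algorithm 1 with $m_j=\lceil jC_j\rceil$, so it has length $H_j=m_j^3$. For $j=1,2,\dots$ in turn, the policy runs epochs of type $j$ until it has spent at least $jC_{j+1}H_{j+1}$ steps on them.

Fix an attacker with $\sup_h\mathbb E\|e_h\|^4\le\mu$. Its footprint over any interval has trace at most $\sqrt\mu$, and $\varphi$ is bounded on this set. For $j\ge\sqrt\mu$, an epoch of type $j$ with footprint $\Sigma$ has average loss at most
$$\varphi(\Sigma)+(3+\sqrt\mu+\mu)/j .$$
The finitely many earlier epochs contribute $O(1)$ to the total loss. By the schedule and the single-step bound, the epoch in progress at time $H$ has length $o(H)$ and total loss $o(H)$.

Summing over the intervals $I$ into which the epochs divide $\{1,\dots,H\}$, and then using concavity,
$$H\operatorname{Loss}_H\le\sum_I|I|\,\varphi(\Sigma_I)+o(H)\le H\varphi(\Sigma_H)+o(H).\qquad∎$$

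### A.6 Proof of Proposition 5.1

Both functions maximize a linear objective under jointly convex constraints, so they are concave. The bound $0\le v(\rho)\le\lambda_{\max}(\Lambda)\rho$ then gives continuity of $v$. Compactness gives upper semicontinuity of $V$.

For lower semicontinuity, let $\Sigma_j\to\Sigma$. Write an optimizer for $\Sigma$ as $P=\Sigma^{1/2}G\Sigma^{1/2}$ with $0\preceq G\preceq I$. The matrix $(1-\varepsilon)\Sigma_j^{1/2}G\Sigma_j^{1/2}$ is at most $\Sigma_j$. For large $j$ it lies in $\mathcal P$, because $W\succ0$. So $\liminf_jV(\Sigma_j)\ge(1-\varepsilon)V(\Sigma)$.

The 1-ambiguities correspond to pairs $P\in\mathcal P$, $D\succeq0$, with footprint $P+D$ and risk $\operatorname{tr}(\Lambda P)$. Proposition 4.5 therefore gives the lower bound on the minimax value.

For the upper bound, let $V^*=\max_{\mathcal K}V$. Strictly separate the closed convex hypograph of $V$ from the compact convex set $\mathcal K\times\{V^*+\varepsilon\}$. The hyperplane is not vertical, since $\mathcal K\subset\mathbb S_+$. It gives an affine $\ell\ge V$ with $\ell<V^*+\varepsilon$ on $\mathcal K$. This $\ell$ satisfies (5) with $k=1$, so it is attainable. ∎

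### A.7 Proof of Theorem 5.2

We check condition (4). Given an ambiguity, let $d\sim\mathcal N(0,D)$ and $\iota\sim\mathcal N(0,X)$. For $\alpha\in\mathbb R^k$ with $\sum_i\alpha_i=0$, put
$$D_\alpha=\operatorname{Cov}\Big(\sum_i\alpha_id_i\Big),\qquad X_\alpha=\operatorname{Cov}\Big(\sum_i\alpha_i\iota_i\Big).$$
By (3),
$$D_\alpha=AD_\alpha A^\top+X_\alpha. \tag{7}$$
By (2), every square-integrable random vector $z$ satisfies
$$\operatorname{Risk}(q)\le\sum_iq_i\Big(\operatorname{tr}(\Lambda P_i)+\mathbb E\|d_i-z\|_\Lambda^2\Big). \tag{8}$$

**Part 1.** Choose $j$ to minimize $\operatorname{tr}\Sigma^j$, and take $z=d_j$. For each $i$, set
$$\tilde P=\tfrac12(P_i+P_j)+\tfrac14\operatorname{Cov}(d_i-d_j).$$
By (3) and (7),
$$W+A\tilde PA^\top-\tilde P=\tfrac12(X_{ii}+X_{jj})-\tfrac14\operatorname{Cov}(\iota_i-\iota_j)=\tfrac14\operatorname{Cov}(\iota_i+\iota_j)\succeq0 .$$
So $\tilde P\in\mathcal P$. Also $\tilde P\preceq\frac12(\Sigma^i+\Sigma^j)$, so $\operatorname{tr}\tilde P\le\operatorname{tr}\Sigma^i$. The $i$th bracket in (8) is therefore at most $4\operatorname{tr}(\Lambda\tilde P)\le4v(\operatorname{tr}\Sigma^i)$.

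**Part 2.** Let $U=\sum_{j\ge0}A^jW(A^\top)^j$. Iterating the constraint shows that every $P\in\mathcal P$ satisfies $P\preceq U$. Hence $v\le\operatorname{tr}(\Lambda U)$. This number is positive because $K\ne0$ and $U\succ0$.

Take
$$P_1=P_2=0,\qquad X=\begin{pmatrix}W&-W\\-W&W\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&4U\end{pmatrix}.$$
This is a 2-ambiguity, since $4U=A(4U)A^\top+4W$. For $q=(1-t,t)$, its risk is $4t(1-t)\operatorname{tr}(\Lambda U)$. For $c\ge0$, condition (4) requires this to be at most $tc\operatorname{tr}(\Lambda U)$. Dividing by $t$ and letting $t\to0$ gives $c\ge4$.

**Part 3.** Iterating (7) gives $\sum_jA^jX_\alpha(A^\top)^j\preceq D_\alpha$. So $A^jx\to0$ for every $x$ in the range of $X_\alpha$. Since $A$ has no stable mode, $X_\alpha=0$, and therefore $D_\alpha=AD_\alpha A^\top$.

Let $\xi_i$ be the orthogonal projection of $d_i$, in the space of square-integrable random vectors, onto the subspace
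$$\Big\{\sum_j\alpha_jd_j:\ \sum_j\alpha_j=0\Big\}.$$
All differences $d_i-d_j$ lie in this subspace, so $z=d_i-\xi_i$ does not depend on $i$.

The covariance of $\xi_i$ is some $D_\alpha$, so $P_i+\operatorname{Cov}(\xi_i)\in\mathcal P$. Its trace is at most $\operatorname{tr}\Sigma^i$, because projection does not increase the norm. The $i$th bracket in (8) is therefore at most $v(\operatorname{tr}\Sigma^i)$.

**Part 4.** By (7), $D_\alpha\preceq A^{-j}D_\alpha(A^\top)^{-j}$, which tends to 0. So all $d_i$ are equal almost surely, and $\operatorname{Risk}(q)=\sum_iq_i\operatorname{tr}(\Lambda P_i)$. Each $P_i$ lies in $\mathcal P$, because $X_{ii}\succeq0$, and $P_i\preceq\Sigma^i$. Hence $\operatorname{tr}(\Lambda P_i)\le V(\Sigma^i)$. ∎

### A.8 Proof of Proposition 5.4

For $t\ge0$, write $\varphi_\pm=\varphi((t\pm\sigma)^2)$.

**Necessity.** Take $P_1=P_2=0$ and $X$ as in Part 2 above. Let $D$ be the covariance of $((t-\sigma)g,(t+\sigma)g)$, where $g\sim\mathcal N(0,1)$. This is an ambiguity, since $4\sigma^2=4A^2\sigma^2+4W$. Condition (4) reads
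$$4\sigma^2\Lambda\,q_1q_2\le q_1\varphi_-+q_2\varphi_+ .$$
Dividing by $q_1q_2$ and taking the infimum over $q$ gives $4\sigma^2\Lambda\le(\sqrt{\varphi_-}+\sqrt{\varphi_+})^2$.

**Sufficiency.** Given a $k$-ambiguity, choose vectors $x_i\in\mathbb R^k$ with Gram matrix $X/(1-A^2)$, and vectors $d_i\in\mathbb R^k$ with Gram matrix $D$. By (3),
$$\|x_i\|^2=\sigma^2-P_i,\qquad\|x_i-x_j\|=\|d_i-d_j\| .$$
So an affine isometry of $\mathbb R^k$ maps each $d_i$ to $x_i$. Write the image of the origin as $tu$, with $t\ge0$ and $\|u\|=1$. Put $b_i=\langle x_i,u\rangle\in[-\sigma,\sigma]$. Then
$$\Sigma^i=P_i+\|x_i-tu\|^2=\sigma^2-2tb_i+t^2 .$$
Since $\operatorname{tr}(C_qD)=\Lambda\min_z\sum_iq_i\|x_i-z\|^2$, every real $\zeta$ satisfies
$$\operatorname{Risk}(q)\le\Lambda\sum_iq_i\big(\sigma^2-2\zeta b_i+\zeta^2\big).$$
The hypothesis lets us choose $\zeta$ with $\Lambda(\zeta-\sigma)^2\le\varphi_-$ and $\Lambda(\zeta+\sigma)^2\le\varphi_+$. The inequality
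$$\Lambda(\sigma^2-2\zeta b+\zeta^2)\le\varphi(\sigma^2-2tb+t^2)$$
then holds at $b=\pm\sigma$. By concavity it holds on all of $[-\sigma,\sigma]$. Applying it to each $b_i$ gives (4). ∎
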